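# Exploration-exploitation trade-off for partially observed Markov decision processes: polylogarithmic regret at almost every model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning along a single trajectory of an unknown finite partially observed Markov decision process (POMDP), with regret measured against the best history-dependent policy. The best known bounds are of order $\sqrt T$ up to logarithmic factors. The usual route to logarithmic regret is closed, because the suboptimality gap can be zero. We prove that for every analytic family of POMDPs with positive transition probabilities and every $\varepsilon>0$, one algorithm has expected regret $\mathcal O((\ln T)^{4+\varepsilon})$ at Lebesgue almost every parameter. No gap, rank or identifiability condition is imposed. The result covers tabular POMDPs, regime-switching bandits and restless bandits. The proof shows that two properties hold almost everywhere: the performance gap of the optimal policy is quadratic up to logarithms, and this policy explores all parameter directions on which its performance depends. The exceptional set cannot be removed: in some families, every algorithm has regret close to $\sqrt T$ at some fixed parameter.

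**Key words.** Partially observed Markov decision process, instance-dependent regret, quadratic performance gap, self-exploration, restless bandit

**AMS subject classifications.** 68Q32, 90C40, 93E35, 62M05

## 1 Introduction

In a finite Markov decision process, the regret of learning is of order $\sqrt T$ in the worst case and of order $\ln T$ at a fixed instance [4, 12]. When the state is hidden, the optimal policy depends on the whole history, and bounds of the second kind are known only in special cases. This paper asks whether a fixed POMDP, drawn from a continuum of models, can be learned with polylogarithmic regret.

Our starting point is the work of Szpruch, Treetanthiploet and Zhang [22] on episodic control of linear diffusions. They obtain polylogarithmic regret without a suboptimality gap by combining a quadratic performance gap with a self-exploration property of greedy policies. We show that suitable versions of both properties hold at almost every POMDP.

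### 1.1 Partially observed control problem with known parameter

Let $\mathsf S$ and $\mathsf A$ be finite sets of states and actions, and let $\mathsf O_a$, $a\in\mathsf A$, be finite sets of observations. The initial state has a fixed but arbitrary law. At time $t$ the agent chooses $a_t$, observes $o_t\sim Q_\theta(\cdot|s_t,a_t)$, and receives $r_t=r(a_t,o_t)\in[0,1]$, where $r$ is known. The hidden state then moves to $s_{t+1}\sim P_\theta(\cdot|s_t,a_t,o_t)$.

**H.1.** *The set $\Theta\subset\mathbb R^d$ is open and connected, and $P_\theta,Q_\theta$ are real analytic in $\theta\in\Theta$. For all arguments, $P_\theta(s'|s,a,o)>0$ and $\sum_sQ_\theta(o|s,a)>0$.*

*Remark 1.1.* Every strictly positive joint kernel of $(s',o)$ given $(s,a)$ factorises in this way. Hence (H.1) covers almost every tabular POMDP, whether observations are emitted before or after the transition. It also covers regime-switching bandits with finitely many reward values [24] and restless Markov bandits [16], provided their transition matrices are positive. There may be fewer observations than states, and $\theta$ need not be identifiable.

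Call a pair $\sigma=(a,o)$ with $o\in\mathsf O_a$ a *symbol*. Let $\mathsf H$ be the compact space of left-infinite sequences of symbols, called *histories*, and write $h\sigma$ or $hao$ for $h$ followed by $\sigma$. Put
$$M_\sigma(s,s')=Q_\theta(o|s,a)P_\theta(s'|s,a,o).$$
Bayes' rule updates a belief $b$, viewed as a row vector, to $bM_\sigma/(bM_\sigma\mathbf 1)$. Let $b_\theta(h)$ be the belief obtained by running this recursion from the infinite past, and set
$$p_\theta(o|h,a)=b_\theta(h)M_{(a,o)}\mathbf 1,\qquad f_{hao}(\theta)=p_\theta(o|h,a).$$
The following facts are of a standard kind (cf. [13, 18]). A proof is given in Appendix A.

**Proposition 1.1.** *Suppose (H.1) holds. On each closed ball in $\Theta$ there are $C,c>0$ and $\gamma\in(0,1)$ with the following properties.*

1. *The functions $b_\theta(h)$ and $f_h(\theta)$ are smooth in $\theta$. Together with their first two derivatives, they are continuous in $(\theta,h)$ and bounded by $C$. Moreover $f_h\ge c$, and $f_h$ is analytic on $\Theta$ if $h$ is periodic.*
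2. *If $h,h'$ share their last $t$ symbols, then $|p_\theta(\cdot|h,a)-p_\theta(\cdot|h',a)|\le C\gamma^t$. In the system with parameter $\theta$, let $q$ be the law of the next observation given the agent's information and action $a$. Then $|q-p_\theta(\cdot|h,a)|\le C\gamma^t$ whenever $h$ ends with the $t$ most recent symbols, and $q\ge c$ after the first step.*
3. *There are $\rho(\theta)\in[0,1]$ and a continuous $w_\theta:\mathsf H\to[0,C]$ such that*
$$\rho(\theta)+w_\theta(h)=\max_a\sum_op_\theta(o|h,a)\big(r(a,o)+w_\theta(hao)\big).\tag{1.1}$$

An action attaining the maximum in (1.1) is called *greedy* for $\theta$ at $h$.

### 1.2 Phase-based learning algorithm and our contributions

**Performance measure and absence of a gap.** A learning algorithm chooses each action, possibly at random, from the symbols seen so far. It knows the family in (H.1) but not $\theta$. Its regret is
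$$\mathcal R(T,\theta)=T\rho(\theta)-\mathbb E_\theta\sum_{t<T}r_t.$$
By Lemma 2.1 below, $T\rho(\theta)$ is within a constant of the largest expected reward available to an agent who knows $\theta$.

**Example 1.1.** Let $\lambda\in(0,1/4]$. A hidden binary chain keeps its value with probability $(1+\lambda)/2$. At each step the agent sees two bits: $x_t$, which equals the state with probability $3/4$, and an independent Bernoulli$(\theta)$ variable $y_t$, where $\theta\in(0,1)$. Before seeing them, the agent chooses which bit will be its reward.

The optimal policy compares $\theta$ with the predicted mean of $x_t$. These predictions accumulate on a Cantor set. If $\theta$ lies in this set, the loss from a wrong action can be arbitrarily small, and no finite accuracy in $\theta$ determines the optimal policy.

**Performance gap and self-exploration.** In [22] the quadratic gap is derived from regularity of the optimal feedback in the parameter, and self-exploration is assumed through a linear independence condition. Here the optimal policy is discontinuous, its closed loop need not mix, and it may leave part of $\theta$ unidentified. We prove the following.

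- At almost every $\vartheta$, a stationary optimal policy for $\vartheta$ loses $\mathcal O(|\zeta|^2\ln^{2+\varepsilon}(1/|\zeta|))$ per step in the model $\vartheta+\zeta$ (Theorem 3.2).
- At almost every $\vartheta$, there are local coordinates in which this policy has nondegenerate information about one group of coordinates, while the remaining ones have no effect on what it sees (Theorem 3.3).
- A phased algorithm has regret $\mathcal O((\ln T)^{4+2\varepsilon})$ at almost every $\theta$ (Theorem 3.5).
- In general the rate cannot be $o(\ln T)$, and "almost every" cannot be replaced by "every" (Theorem 3.6).

These results concern statistical complexity. The constant in the regret bound depends on $\theta$ and is not explicit, and we make no claim that the algorithm can be implemented efficiently. The best power of $\ln T$ is left open.

### 1.3 Related works

For average-reward POMDPs, [1] gives $\tilde{\mathcal O}(\sqrt T)$ regret against memoryless policies. Against the optimal belief-based policy, [23] and [24] obtain $\tilde{\mathcal O}(T^{2/3})$ for POMDPs and regime-switching bandits, respectively. Russo, Metelli and Restelli [20] improve this to $\tilde{\mathcal O}(\sqrt T)$. The bounds against belief-based policies use positive transition probabilities, as we do, together with rank conditions. For restless bandits, [16] proves an upper bound $\tilde{\mathcal O}(\sqrt T)$ and a worst-case lower bound of order $\sqrt T$. Our theorem improves these rates at almost every fixed instance, and does not improve the worst case.

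Logarithmic or nearly logarithmic bounds have required further structure. Examples are a finite parameter set [11], finitely many candidate optimal policies [8], separation assumptions on the optimal actions [21], a special class of Markovian bandits [10], or the weaker benchmark of the best single arm [14]. To the best of our knowledge, no polylogarithmic bound was known for general POMDPs against the optimal policy.

The alternation of exploration with greedy phases comes from [19, 22]. Our proofs also borrow the dyadic variance recursion for stationary sequences [15, 17], the contact-set argument from elliptic equations [5], and penalised selection among countably many hypotheses [2, 7].

**Notation.** We write $|\cdot|$ for the Euclidean norm, $kB$ for the ball concentric with $B$ with $k$ times its radius, and $\mathbb D=\{2,4,8,\dots\}$. Positive constants $C,c$ may change from line to line. They never depend on time horizons or on the indices $n,k,m$. We assume (H.1) and fix $\varepsilon>0$ throughout.

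## 2 A probabilistic framework for greedy policies

It is useful to let a policy start from an invented past. A *run* starts from a *memory* $h_0\in\mathsf H$ and appends the symbols that actually occur, so that $h_{t+1}=h_ta_to_t$. Time is counted from the start of the run, and expectations are conditional on the information available then.

Let $q_t$ be the conditional law of $o_t$ given the past and $a_t$. The run is *driven by $\theta$* if
$$|q_t-p_\theta(\cdot|h_t,a_t)|\le C\gamma^t$$
for fixed $C$ and $\gamma<1$, on which later constants may depend. It is *ideal* for $\theta$ if $q_t=p_\theta(\cdot|h_t,a_t)$. By Proposition 1.1(2), every stretch of the true system is driven by the true parameter, whatever the memory.

Define the bounded function
$$g_\vartheta(h,a)=\sum_o\nabla_\vartheta p_\vartheta(o|h,a)\big(r(a,o)+w_\vartheta(hao)\big).$$

**Lemma 2.1.** *Let $\vartheta$ and $\vartheta+\zeta$ lie in a given closed ball in $\Theta$. Every run driven by $\vartheta+\zeta$ satisfies*
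$$\mathbb E\sum_{t<m}r_t\le m\rho(\vartheta+\zeta)+C.\tag{2.1}$$
*If its actions are greedy for $\vartheta$, then*
$$\Big|\mathbb E\sum_{t<m}\big(r_t-\rho(\vartheta)-\zeta\cdot g_\vartheta(h_t,a_t)\big)\Big|\le C(1+m|\zeta|^2).\tag{2.2}$$
*In particular, $\rho$ is Lipschitz on the ball.*

*Proof.* By (1.1), the conditional mean of $r_t+w_{\vartheta+\zeta}(h_{t+1})-w_{\vartheta+\zeta}(h_t)$ is at most $\rho(\vartheta+\zeta)+C\gamma^t$. Summation gives (2.1).

For a greedy action, the conditional mean of $r_t+w_\vartheta(h_{t+1})-w_\vartheta(h_t)-\rho(\vartheta)$ is
$$\sum_o\big(q_t(o)-p_\vartheta(o|h_t,a_t)\big)\big(r(a_t,o)+w_\vartheta(h_ta_to)\big)=\zeta\cdot g_\vartheta(h_t,a_t)+\mathcal O(|\zeta|^2+\gamma^t).$$
This gives (2.2). Combining the two bounds as $m\to\infty$ yields $\rho(\vartheta+\zeta)\ge\rho(\vartheta)-C|\zeta|$, and the two parameters can be exchanged. ∎

**Definition 2.1.** A probability measure $\mu$ on $\mathsf H$ is *stationary for $\vartheta$* if, when $hao\sim\mu$, the history $h$ has law $\mu$ and the conditional law of $o$ given $(h,a)$ is $p_\vartheta(\cdot|h,a)$. It is *optimal* if also $r(a,o)$ has mean $\rho(\vartheta)$. The policy $\pi_\mu(\cdot|h)$ is the conditional law of $a$ given $h$.

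In the ideal run of $\pi_\mu$ for $\vartheta$ with $h_0\sim\mu$, every $h_t$ has law $\mu$. We write $\mathbb P_h$ and $\mathbb E_h$ for this run given $h_0=h$.

**Lemma 2.2.**

1. *Every stationary measure for $\vartheta$ has mean reward at most $\rho(\vartheta)$. Optimal measures exist, and the set of pairs $(\vartheta,\mu)$ with $\mu$ optimal for $\vartheta$ is closed under weak convergence.*
2. *Let $\mu$ be optimal for $\vartheta$ and fix a $\mu$-null set. For $\mu$-a.e. $h_0$, in any run of $\pi_\mu$, almost surely every $h_t$ avoids this null set, every $a_t$ is greedy for $\vartheta$, and $h_ta_to\in\operatorname{supp}\mu$ for all $o\in\mathsf O_{a_t}$.*
3. *Let $\mathbb P'$ be the law of a run of $\pi_\mu$ from $h$ that is driven by $\vartheta+\zeta$. On the first $m$ symbols,*
$$1+\chi^2(\mathbb P'\|\mathbb P_h)\le\exp\big(C+Cm|\zeta|^2\big).$$
*If $q_t\ge c$, the same bound holds with the two laws exchanged. If the run is ideal, the bound improves to $\exp(Cm|\zeta|^2)$.*

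*Proof.* Integrate against $\mu$ the nonnegative amount by which action $a$ falls short of the maximum in (1.1). The result is $\rho(\vartheta)$ minus the mean reward. This proves the inequality in (1), and shows that an optimal measure uses greedy actions almost surely. The conditions of Definition 2.1 pass to weak limits, because $p$ and $\rho$ are continuous. Any weak limit point of the time-averaged laws of $h_t$ in an ideal greedy run is optimal.

The assertions of (2) hold in the ideal run, by stationarity and because $p_\vartheta\ge c$. Given $h_0$, every finite continuation that is possible in some run of $\pi_\mu$ has positive probability in the ideal run. So they hold in any run.

For (3), actions are drawn from the same kernel under both laws. Each observation multiplies the second moment of the likelihood ratio by at most $1+C(|\zeta|^2+\gamma^{2t})$. The term $\gamma^{2t}$ is absent in an ideal run. ∎

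## 3 Phase-based learning algorithm and main results

### 3.1 Least squares for parameter estimation

The algorithm works in epochs. Let $\hat h_s$ be the record of all symbols seen before step $s$ of the current epoch, extended to the left by a fixed history. With $\theta$ the true parameter and $\mathbf e_o$ the unit vectors, put
$$L_t(\vartheta)=\sum_{s<t}|\mathbf e_{o_s}-p_\vartheta(\cdot|\hat h_s,a_s)|^2,\qquad D_t(\vartheta)=\sum_{s<t}|(p_\vartheta-p_\theta)(\cdot|\hat h_s,a_s)|^2.$$

**Lemma 3.1.** *There is $C$, depending only on $\theta$, such that for each $\vartheta\in\Theta$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$|L_t(\vartheta)-L_t(\theta)-D_t(\vartheta)|\le\tfrac12D_t(\vartheta)+Cx\qquad\text{for all }t.$$

*Proof.* Put $\xi_s=(p_\vartheta-p_\theta)(\cdot|\hat h_s,a_s)$. By Proposition 1.1(2), the expression inside the absolute value differs by at most $C$ from the martingale
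$$Y_t=-2\sum_{s<t}(\mathbf e_{o_s}-q_s)\cdot\xi_s.$$
Its increments are bounded by $3|\xi_s|$. By Hoeffding's lemma, $\exp(\pm Y_t/9-D_t/18)$ are supermartingales. The maximal inequality gives the claim. ∎

### 3.2 Structural properties at almost every parameter

A closed ball $B$ is *admissible* if it has rational centre, rational radius $r_B\in(0,1]$, and $3B\subset\Theta$. A point $\vartheta\in B$ is *$n$-regular* for $B$ if there is $v\in\mathbb R^d$ such that
$$\rho(\theta)\le\rho(\vartheta)+v\cdot(\theta-\vartheta)+n^{2+\varepsilon}|\theta-\vartheta|^2+2^{-n}\qquad\text{for all }\theta\in3B.\tag{3.1}$$

**Theorem 3.2 (Performance gap).** *Let $B$ be admissible.*

1. *Almost every $\vartheta\in B$ is $n$-regular for all sufficiently large $n\in\mathbb D$.*
2. *For each $N$ there is $C$ with the following property. Let $\vartheta$ be $n$-regular and $\mu$ optimal for $\vartheta$. Let $m=2^k\le2^n$, $\vartheta+\zeta\in3B$ and $m|\zeta|^2\le N^2$. Then for $\mu$-a.e. memory, every run of $\pi_\mu$ driven by $\vartheta+\zeta$ satisfies*
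$$m\rho(\vartheta+\zeta)-\mathbb E\sum_{t<m}r_t\le Cn^{2+\varepsilon}.$$

To obtain the gap announced in Section 1.2, cut a long run into blocks of length $m\asymp|\zeta|^{-2}$ and take $n\asymp\ln m$.

We turn to self-exploration. For a finite set $F$ of periodic histories, let $\varphi_F=(f_h)_{h\in F}:\Theta\to\mathbb R^F$ and define the closed set
$$X_F=\big\{h\in\mathsf H:\ \operatorname{rank}\big(\nabla f_h(\theta),\nabla\varphi_F(\theta)\big)\le\#F\ \text{ for all }\theta\in\Theta\big\}.$$
We allow $F=\emptyset$, in which case $\varphi_F=0$.

**Theorem 3.3 (Self-exploration).** *For almost every $\vartheta$ and every $\mu$ stationary for $\vartheta$, there are a finite set $F$ of periodic histories, an admissible ball $B\ni\vartheta$ and an integer $N$ such that $\operatorname{supp}\mu\subset X_F$ and, for all $\theta,\theta'\in B$:*

**(E1)** *there is $\zeta$ with $\theta'+\zeta\in3B$, $|\zeta|\le N|\varphi_F(\theta)-\varphi_F(\theta')|$, and $f_h(\theta'+\zeta)=f_h(\theta)$ for all $h\in X_F$;*

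**(E2)** $\displaystyle\int|f_h(\theta)-f_h(\theta')|^2\,\mu(\mathrm dh)\ge N^{-1}|\varphi_F(\theta)-\varphi_F(\theta')|^2.$

The theorem involves only countably many triples $(F,B,N)$, although the optimal measures may form a continuum.

**Definition 3.1.** Let $(F,B,N)$ satisfy (E1). Its *cell* is the set of $\vartheta\in B$ that are $n$-regular for all $n\in\mathbb D$ with $n\ge N$, and that have an optimal measure supported in $X_F$ and satisfying (E2). For each cell and each of its points we fix one such measure $\mu_\vartheta$.

**Proposition 3.4.** *The cells form a countable family of compact sets that covers almost all of $\Theta$.*

*Proof.* For fixed $n$, the vector $v$ in (3.1) is bounded, so $n$-regularity is a closed condition. The other conditions are closed by Lemma 2.2(1) and weak compactness. Enlarging $N$ preserves (E1) and (E2), so the covering follows from Theorems 3.2(1) and 3.3. ∎

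### 3.3 Phased exploration with greedy exploitation and its regret bound

Let $\Delta(\theta,\theta')=\sup_h|f_h(\theta)-f_h(\theta')|$. By Proposition 1.1(1), each cell contains a $4^{-n}$-net for $\Delta$ with at most $e^{Cn}$ points, where $C$ depends on the cell. List the cells as $\mathcal K_1,\mathcal K_2,\dots$, inserting empty sets where needed, so that these nets $\mathcal N_{i,n}\subset\mathcal K_i$ have at most $e^{in}$ points. A minimum over an empty set is $+\infty$.

> **Algorithm 1.** For $n=2,4,8,\dots$, carry out the following epoch.
>
> 1. Play independent uniform actions for $n^3$ steps.
> 2. Choose $i$ to minimise $\min_{\vartheta\in\mathcal N_{i,n}}L_{n^3}(\vartheta)+in^2$.
> 3. For each phase $k=1,\dots,n$:
>    - let $\vartheta_k$ minimise $L_t$ over $\mathcal N_{i,n}$, where $t$ is the current step of the epoch;
>    - repeat $\ell=\lceil n^{1+\varepsilon}\rceil$ times: draw a fresh memory from $\mu_{\vartheta_k}$ and run $\pi_{\mu_{\vartheta_k}}$ for a block of $2^k$ steps.

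Only the memory of the policy is redrawn. The system is never reset.

**Theorem 3.5.** *Suppose (H.1) holds. For almost every $\theta\in\Theta$ there is $C_\theta<\infty$ such that Algorithm 1 satisfies*
$$\mathcal R(T,\theta)\le C_\theta(\ln T)^{4+2\varepsilon}\qquad\text{for all }T\ge2.$$

**Theorem 3.6.**

1. *Let $\mathsf A=\{1,2\}$, $\mathsf O_a=\{0,1\}$ and $r(a,o)=o$, and let $\Theta$ consist of all strictly positive kernels $(P,Q)$ on a given state space. If an algorithm has regret $\mathcal O(\sqrt T)$ at almost every $\theta$, then $\liminf_T\mathcal R(T,\theta)/\ln T>0$ almost everywhere on a nonempty open set.*
2. *For each $\alpha<1/2$ there is $\lambda$ such that, in Example 1.1 with uniform initial state, every algorithm satisfies $\limsup_T\mathcal R(T,\theta)/T^\alpha=\infty$ for some $\theta$.*

**Sketched proofs of Theorems 3.2, 3.3 and 3.5.** By (2.2), the performance gap is governed by the fluctuations of $\sum_tg_\vartheta(h_t,a_t)$. Large predictable fluctuations could be exploited in a nearby model, which would make $\rho$ bend sharply upwards. Hence an upper bound $K$ on the curvature of $\rho$ controls the fluctuations. This in turn bounds the curvature from below by $-\sqrt K$, up to logarithms. Since $\sqrt K\ll K$, a convex envelope argument shows that the upper bound holds at most points.

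For Theorem 3.3, we close recurrent trajectories into periodic ones without adding information. This reduces the question to countably many analytic functions.

In Algorithm 1, the short exploration period finds a correct cell. Within that cell, each greedy phase halves the bound on the squared error in $\varphi_F$, and each block costs $\mathcal O(n^{2+\varepsilon})$.

## 4 Proof of Theorem 3.2

### 4.1 Fluctuation bound from an upper paraboloid

**Lemma 4.1.** *Let $B$ be admissible, $\vartheta\in2B$ and $K,n\ge1$. Suppose that*
$$\rho(\theta)\le\rho(\vartheta)+v\cdot(\theta-\vartheta)+K|\theta-\vartheta|^2+2^{-n}\qquad\text{for all }\theta\in3B.\tag{4.1}$$
*Let $\mu$ be optimal for $\vartheta$, $m=2^k\le2^n$, $\vartheta+\zeta\in3B$ and $m|\zeta|^2\le N^2$. Then for $\mu$-a.e. memory, every run of $\pi_\mu$ driven by $\vartheta+\zeta$ satisfies*
$$\mathbb E\sum_{t<m}r_t\ge m\big(\rho(\vartheta)+v\cdot\zeta\big)-C\big(n\sqrt K+n^2\big),$$
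*where $C$ does not depend on $\vartheta,\mu,v,K$.*

*Proof.* Put $G_m=\sum_{t<m}(g_\vartheta(h_t,a_t)-v)$. For $m=2^k$ define
$$\alpha_k=m^{-1/2}\operatorname*{ess\,sup}_h|\mathbb E_hG_m|,\qquad\beta_k=m^{-1/2}\operatorname*{ess\,sup}_h\big(\mathbb E_h|G_m|^2\big)^{1/2},$$
with essential suprema taken under $\mu$. If $v\ne0$, evaluating (4.1) at $\theta=\vartheta-r_BK^{-1/2}v/|v|$ gives $|v|\le C\sqrt K$. Thus $\beta_0\le C\sqrt K$.

Let $0<u\le r_B$ and $|\xi|=u/\sqrt m$. Write $\mathbb E_h^\xi$ for the run of $\pi_\mu$ from $h$ that is ideal for $\vartheta+\xi$. Its actions are greedy for $\vartheta$, by Lemma 2.2(2). So (2.1), (2.2) and (4.1) give
$$\xi\cdot\mathbb E_h^\xi G_m\le m\big(\rho(\vartheta+\xi)-\rho(\vartheta)-v\cdot\xi\big)+C(1+u^2)\le C(1+Ku^2).$$
By Lemma 2.2(3) and the Cauchy–Schwarz inequality,
$$|\mathbb E_h^\xi G_m-\mathbb E_hG_m|\le Cu\sqrt m\,\beta_k.$$
Taking $\xi$ in the direction of $\mathbb E_hG_m$, we obtain $\alpha_k\le C(u^{-1}+Ku+\beta_ku)$. The choice $u=r_B(K+\beta_k)^{-1/2}$ yields
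$$\alpha_k\le C\sqrt{K+\beta_k}.\tag{4.2}$$

Next split $G_{2m}$ into two halves and condition the second half on $h_m$. By Lemma 2.2(2) the essential suprema apply at $h_m$, so
$$\mathbb E_h|G_{2m}|^2\le2m\beta_k^2+2m\beta_k\alpha_k.$$
Hence $\beta_{k+1}\le\beta_k+\alpha_k/2$. With (4.2), this gives $\sqrt{K+\beta_{k+1}}\le\sqrt{K+\beta_k}+C$, and therefore $\alpha_k\le C(\sqrt K+k)$. Summing,
$$\beta_k\le C(n\sqrt K+n^2)\qquad\text{for }k\le n.$$

Finally, in a run driven by $\vartheta+\zeta$, Lemma 2.2(3) and the Cauchy–Schwarz inequality give
$$|\zeta\cdot\mathbb EG_m|\le C|\zeta|\sqrt m\,\beta_k\le C\beta_k.$$
Substituting this in (2.2) completes the proof. ∎

Theorem 3.2(2) follows from Lemma 4.1 with $K=n^{2+\varepsilon}$, together with (3.1) at $\theta=\vartheta+\zeta$.

### 4.2 Measure of the set of regular points

*Proof of Theorem 3.2(1).* Let $n$ be large, and put $K=n^{2+\varepsilon}/2$ and $\eta=4^{-n}$. Extend $\rho$ from $3B$ to a $\Lambda$-Lipschitz function $\bar\rho$ on $\mathbb R^d$. Let $\Gamma$ be the convex envelope of $\Phi(\theta)=K|\theta|^2-\bar\rho(\theta)$. Points where $\Gamma=\Phi$ are called contact points.

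Fix $\vartheta$ and a subgradient $y$ of $\Gamma$ at $\vartheta$. Since $\Phi$ is continuous and superlinear, $\vartheta$ is a convex combination $\sum_i\lambda_i\theta_i$ of at most $d+1$ contact points. The function $\Gamma$ is affine on their convex hull, and $y$ is a subgradient at each of them. With $v_i=2K\theta_i-y$, the last property gives
$$\bar\rho(\theta)\le\bar\rho(\theta_i)+v_i\cdot(\theta-\theta_i)+K|\theta-\theta_i|^2\qquad\text{for all }\theta.\tag{4.3}$$
In particular $|v_i|\le\Lambda$. It follows that $|2K\vartheta-y|\le\Lambda$, so $\Gamma-K|\cdot|^2$ is $\Lambda$-Lipschitz. It also follows that $|\theta_i-\vartheta|\le\Lambda/K$, so $\theta_i\in2B$ when $\vartheta\in B$.

Let $\vartheta\in B$. Apply Lemma 4.1 at $\theta_i$, with $4n$ in place of $n$, $m=\eta^{-2}$ and $N=2$. Combined with (2.1), it gives
$$\rho(\theta_i+\zeta)\ge\rho(\theta_i)+v_i\cdot\zeta-Cn\sqrt K\,\eta^2\qquad\text{for }|\zeta|\le2\eta.$$
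Put $E(\vartheta,\zeta)=\Gamma(\vartheta+\zeta)+\Gamma(\vartheta-\zeta)-2\Gamma(\vartheta)$. Since $\Gamma(\vartheta\pm\zeta)\le\sum_i\lambda_i\Phi(\theta_i\pm\zeta)$, we conclude that
$$0\le E(\vartheta,\zeta)\le2K|\zeta|^2+\kappa\eta^2\qquad\text{for }|\zeta|\le2\eta,\tag{4.4}$$
where $\kappa=Cn\sqrt K$. For large $n$ we have $\kappa\le K$.

Let $W(\vartheta)\ge0$ be the average of $(2K+\kappa)\eta^2-E(\vartheta,\zeta)$ over the sphere $|\zeta|=\eta$. A first difference of $\Gamma-K|\cdot|^2$ with step $\zeta$ is bounded by $\Lambda\eta$. The symmetric difference of $B$ and $B-\zeta$ has volume at most $C\eta$. Hence
$$\Big|\int_B\big(E(\vartheta,\zeta)-2K\eta^2\big)\,\mathrm d\vartheta\Big|\le C\eta^2,\qquad\text{and so}\qquad\int_BW\le C\kappa\eta^2.\tag{4.5}$$

Suppose that some $\theta_i$ is within $d\eta$ of $\vartheta$. Then (4.3) implies, for $\theta\in3B$,
$$\rho(\theta)\le\rho(\vartheta)+v_i\cdot(\theta-\vartheta)+2K|\theta-\vartheta|^2+2\Lambda d\eta+2Kd^2\eta^2.$$
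For large $n$, this makes $\vartheta$ an $n$-regular point.

So if $\vartheta$ is not $n$-regular, every $\theta_i$ is farther than $d\eta$ from it. Choose $i$ with $\lambda_i\ge1/(d+1)$. Both points $\vartheta\pm(\theta_i-\vartheta)/d$ lie in the convex hull on which $\Gamma$ is affine. Therefore $E(\vartheta,\zeta_0)=0$ for some $|\zeta_0|=\eta$.

By (4.4), the convex function $E(\vartheta,\cdot)$ takes values in $[0,9K\eta^2]$ on $\{|\zeta|\le2\eta\}$. It is thus $9K\eta$-Lipschitz on $\{|\zeta|\le\eta\}$, and at most $K\eta^2$ on the spherical cap $|\zeta-\zeta_0|\le\eta/9$. Consequently $W(\vartheta)\ge cK\eta^2$.

By (4.5), the points of $B$ that are not $n$-regular have measure at most $C\kappa/K\le Cn^{-\varepsilon/2}$. This is summable over $n\in\mathbb D$, and the Borel–Cantelli lemma finishes the proof. ∎

## 5 Proof of Theorem 3.3

Fix $\vartheta$ and a stationary measure $\mu$. Let
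$$\mathcal I=\operatorname{span}\{\nabla f_h(\vartheta):h\in\operatorname{supp}\mu\}$$
be the space of directions about which $\mu$ is informative. The support of $\mu$ need not contain a periodic history, but it can be approximated by periodic histories that carry no further information.

**Lemma 5.1.** *Let $\mathcal P$ be the set of periodic histories $h$ with $\nabla f_h(\vartheta)\in\mathcal I$. Then $\operatorname{supp}\mu\subset\overline{\mathcal P}$.*

*Proof.* Let $\partial_1,\dots,\partial_e$ be the derivatives at $\vartheta$ along a basis of $\mathcal I^\perp$. Put $z(h)=(b,\partial_1b,\dots,\partial_eb)(h)$, and define the linear maps
$$\mathbf M_\sigma(u,u_1,\dots,u_e)=\big(uM_\sigma,\ u_1M_\sigma+u\,\partial_1M_\sigma,\ \dots,\ u_eM_\sigma+u\,\partial_eM_\sigma\big).$$
Let $Z$ be the subspace on which $u_i\mathbf 1=0$ for $i=1,\dots,e$. Since $b\mathbf 1=1$, every $z(h)$ lies in $Z$. Differentiating $b(h)M_\sigma=f_{h\sigma}\,b(h\sigma)$ shows that
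$$\mathbf M_\sigma z(h)\in Z\iff\nabla f_{h\sigma}(\vartheta)\in\mathcal I,\qquad\text{and in that case}\quad\mathbf M_\sigma z(h)=f_{h\sigma}\,z(h\sigma).\tag{5.1}$$

Extend $\mu$ to a measure on two-sided sequences that is invariant under the shift $\tau$, and let $\mathcal X$ be its support. For $x\in\mathcal X$ write $x^-=(\dots,x_{-1},x_0)\in\operatorname{supp}\mu$. The subspaces
$$V_k(x)=\operatorname{span}\{z(y^-):y\in\mathcal X,\ y_i=x_i\text{ for }|i|\le k\}\subset Z$$
decrease in $k$, so they eventually equal a subspace $V(x)$. This subspace has two properties.

- If $y\in\mathcal X$ is close enough to $x$, then $V(y)\subset V(x)$. Indeed, $V(y)\subset V_k(y)=V_k(x)=V(x)$ for a suitable $k$.
- We have $\mathbf M_{x_1}V(x)\subset V(\tau x)$. Indeed, (5.1) gives $\mathbf M_{x_1}V_{k+1}(x)\subset V_k(\tau x)$.

By Poincaré recurrence, for almost every $x$ there are arbitrarily large $j$ with $\tau^jx$ arbitrarily close to $x$. For such $j$ we have $V(\tau^jx)\subset V(x)$. Starting from $x^-$, append the word $\omega=x_1\cdots x_j$ again and again, one symbol at a time.

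Suppose the current history $h$ has $z(h)\in V(\tau^ix)$ with $0\le i<j$, and the next symbol is $\sigma=x_{i+1}$. Then $\mathbf M_\sigma z(h)\in V(\tau^{i+1}x)\subset Z$. By (5.1), $\nabla f_{h\sigma}(\vartheta)\in\mathcal I$ and $z(h\sigma)\in V(\tau^{i+1}x)$. Since $z(x^-)\in V(x)$ and $V(\tau^jx)\subset V(x)$, this induction continues for ever.

By continuity, the periodic history $\cdots\omega\omega\omega$ belongs to $\mathcal P$. It shares its last $j$ symbols with $(\tau^jx)^-$, so it can be made arbitrarily close to $x^-$. Thus $\overline{\mathcal P}$ has full $\mu$-measure. ∎

*Proof of Theorem 3.3.* For each finite family of periodic histories, the gradients of the analytic functions $f_h$ have their maximal rank over $\Theta$ outside a Lebesgue null set. There are countably many such families. Let $\vartheta$ lie outside all these null sets.

By Lemma 5.1, the gradients $\nabla f_h(\vartheta)$, $h\in\mathcal P$, span $\mathcal I$. Choose $F\subset\mathcal P$ whose gradients form a basis. For $h\in\mathcal P$, the family $F\cup\{h\}$ has rank $\#F$ at $\vartheta$, and hence rank at most $\#F$ everywhere. So $\mathcal P\subset X_F$. As $X_F$ is closed, Lemma 5.1 gives $\operatorname{supp}\mu\subset X_F$.

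Let $\Pi$ be the orthogonal projection onto $\mathcal I^\perp$. The map $\Psi=(\varphi_F,\Pi)$ is a diffeomorphism from a neighbourhood of $\vartheta$ onto a product of two balls. On this neighbourhood, for every $h\in X_F$, the gradient of $f_h$ lies in the span of the gradients of $\varphi_F$. Hence $f_h=\tilde f_h\circ\varphi_F$ there. After shrinking the neighbourhood, the second derivatives of $\tilde f_h$ are bounded uniformly in $h$.

Take a small admissible ball $B\ni\vartheta$. For $\theta,\theta'\in B$, define $\zeta$ by
$$\theta'+\zeta=\Psi^{-1}(\varphi_F(\theta),\Pi\theta').$$
This point equals $(I-\Pi)\theta+\Pi\theta'+o(r_B)$, so it lies in $3B$. The rest of (E1) follows from the Lipschitz continuity of $\Psi^{-1}$ and the representation of $f_h$.

Finally, the vectors $\nabla\tilde f_h(\varphi_F(\vartheta))$, $h\in\operatorname{supp}\mu$, span $\mathbb R^F$ and depend continuously on $h$. Their second-moment matrix under $\mu$ is therefore positive definite. Taylor's formula gives (E2) when $B$ is small and $N$ is large. ∎

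## 6 Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* By Proposition 3.4, it suffices to treat $\theta$ in some cell. Let $j$ be the first index for which $\mathcal K_j$ contains a point $\theta^*$ with $\Delta(\theta,\theta^*)=0$. Then $p_{\theta^*}=p_\theta$, and $\rho(\theta^*)=\rho(\theta)$ by Lemma 2.2(1). Let $(F,B,N)$ define $\mathcal K_j$, and put
$$e(\vartheta)=|\varphi_F(\vartheta)-\varphi_F(\theta^*)|.$$
Constants may now depend on $\theta$. We consider one epoch with $n$ large, whose length lies between $2^n$ and $4^n$.

**Step 1: selection of the cell.** Apply Lemma 3.1 with $x=3in$ to every $\vartheta\in\mathcal N_{i,n}$ and every $i$. Outside an event of probability $C4^{-n}$,
$$|L_t(\vartheta)-L_t(\theta)-D_t(\vartheta)|\le\tfrac12D_t(\vartheta)+Cin\qquad\text{for all }i,\ \vartheta\in\mathcal N_{i,n},\ t,\tag{6.1}$$
with $C$ independent of $i$.

Fix $\delta>0$ smaller than the $\Delta$-distance from $\theta$ to $\bigcup_{i<j}\mathcal K_i$, which is positive by compactness. A further restriction on $\delta$ is made in Step 3. By Proposition 1.1(2), there is a length $u$ with the following property. For every $\vartheta\in\bigcup_{i\le j}\mathcal K_i$ with $\Delta(\vartheta,\theta)\ge\delta$, some word of length $u$ adds at least $\delta^2/4$ to $D_t(\vartheta)$ each time it occurs.

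During exploration, each symbol has conditional probability at least $c$. Divide this period into stretches of length $u$ and apply Azuma's inequality. Outside an event of probability $4^{-n}$, every word of length $u$ occurs in a fixed positive fraction of the stretches. Thus
$$D_{n^3}(\vartheta)\ge c_\delta n^3\qquad\text{if }\vartheta\in\bigcup_{i\le j}\mathcal K_i\text{ and }\Delta(\vartheta,\theta)\ge\delta.\tag{6.2}$$

Let $\mathcal G$ be the event on which (6.1) and (6.2) hold. The net $\mathcal N_{j,n}$ contains a point $\bar\theta$ with $D_t(\bar\theta)\le C$ throughout the epoch. On $\mathcal G$, the criterion in line 2 of the algorithm, minus $L_{n^3}(\theta)$, is

- at most $jn^2+Cn$ for $i=j$;
- at least $c_\delta n^3/2-Cn$ for $i<j$;
- at least $i(n^2-Cn)$ for $i>j$.

So the algorithm selects $j$. Comparing $\vartheta_k$ with $\bar\theta$ in (6.1) gives $D_t(\vartheta_k)\le Cn$ at the time $t$ when $\vartheta_k$ is computed. Then (6.2) forces $\Delta(\vartheta_k,\theta)<\delta$. Using (E2), we have on $\mathcal G$, for all $k$,
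$$D_t(\vartheta_k)\le Cn,\qquad e(\vartheta_k)^2\le N\delta^2.\tag{6.3}$$

**Step 2: regret of a block.** Write $m=2^k$. Let $\mathcal A_k$ be the event that $j$ was selected and $m\,e(\vartheta_k)^2\le1$. It is determined before phase $k$ begins.

On $\mathcal A_k$, property (E1) supplies $\zeta$ with $m|\zeta|^2\le N^2$ and $f_h(\vartheta_k+\zeta)=f_h(\theta^*)$ on $X_F$. The measure $\mu_{\vartheta_k}$ is supported in $X_F$. By Lemma 2.2(2), each block of the phase is therefore a run driven by $\vartheta_k+\zeta$.

The optimal measure $\mu_{\theta^*}$ is also supported in $X_F$, so it is stationary for $\vartheta_k+\zeta$. Lemma 2.2(1) gives $\rho(\theta)\le\rho(\vartheta_k+\zeta)$. Since $\vartheta_k$ is $n$-regular, Theorem 3.2(2) shows that on $\mathcal A_k$ each block has conditional expected regret at most $Cn^{2+\varepsilon}$.

**Step 3: information gained in a phase.** Fix $\vartheta\in\mathcal N_{j,n}$ and work on $\mathcal A_k$. For a block with memories $h_t$, put
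$$Y=\sum_{m/2\le t<m}|(p_\vartheta-p_\theta)(\cdot|h_t,a_t)|^2.$$
By (E1), $Y\le Cm\,e(\vartheta)^2$. In the ideal run for $\vartheta_k$ with $h_0\sim\mu_{\vartheta_k}$, stationarity and (E2) show that $Y$ has mean at least $m\,e(\vartheta)^2/(2N)$. Hence the event
$$\{Y\ge m\,e(\vartheta)^2/(4N)\}$$
has probability at least $c$ in that run. By the reversed bound in Lemma 2.2(3) and the Cauchy–Schwarz inequality, it also has probability at least $c$ in the true block, conditionally on the past.

Apply Azuma's inequality over the $\ell$ blocks, and take a union bound over $\mathcal N_{j,n}$ and $k$. Outside an event of probability $ne^{jn-c\ell}\le4^{-n}$, whenever $\mathcal A_k$ holds, the sum of $Y$ over phase $k$ is at least $c\ell m\,e(\vartheta)^2$ for every $\vartheta\in\mathcal N_{j,n}$.

At step $t$ of a block, the memory and the true record share their last $t$ symbols. By Proposition 1.1(2), the same sum is at most $2D(\vartheta)+C\ell\gamma^m$, where $D$ is evaluated at the end of the phase. Taking $\vartheta=\vartheta_{k+1}$ and using (6.3), we obtain on $\mathcal G\cap\mathcal A_k$, outside the exceptional event,
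$$m\,e(\vartheta_{k+1})^2\le C(n^{-\varepsilon}+\gamma^m).\tag{6.4}$$
Here $C$ does not depend on $\delta$.

Choose $m_0\ge1$ so that the right side of (6.4) is at most $1/2$ for $m\ge m_0$ and large $n$. Then require $2m_0N\delta^2\le1$. By (6.3), $\mathcal A_k$ holds on $\mathcal G$ when $2^k\le2m_0$. By (6.4), it propagates to all later phases. Hence
$$\mathbb P\Big(\bigcap_{k\le n}\mathcal A_k\Big)\ge1-C4^{-n}.$$

**Step 4: summation.** The expected regret of the epoch is at most
$$n^3+n\ell\cdot Cn^{2+\varepsilon}+4^n\cdot C4^{-n}\le Cn^{4+2\varepsilon}.$$
By (2.1), the regret of an initial part of an epoch exceeds that of the whole epoch by at most $C$. If time $T$ falls in epoch $n>2$, then $T\ge2^{n/2}$. Summing over $n\in\mathbb D$, and absorbing the finitely many small epochs into the constant, proves the theorem. ∎

*Proof of Theorem 3.6.* (1) We use the change of measure of Lai and Robbins [12]. Let $U$ be the open set on which $P>1/(2\#\mathsf S)$, every $Q(1|s,1)$ is within $1/100$ of $1/2$, and every $Q(1|s,2)$ is within $1/100$ of $1/4$. Define $U'$ in the same way, with $3/4$ in place of $1/4$.

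Under the constant better action, the hidden chain has Doeblin constant at least $1/2$. The solution of its Poisson equation therefore has oscillation at most $4/100$. Telescoping this solution along any trajectory shows that, on $U\cup U'$,
$$\mathcal R(T,\theta)\ge\tfrac18\,\mathbb E_\theta[\text{number of uses of the worse action}]-1.$$

By Fubini's theorem, for almost every $\theta\in U$ there is $\theta'\in U'$, differing only in $Q(\cdot|\cdot,2)$, such that both regrets are $\mathcal O(\sqrt T)$. Let $N_T$ count the uses of action 2. The relative entropy between the two trajectory laws is at most $C\,\mathbb E_\theta N_T$. The Bretagnolle–Huber inequality gives
$$\tfrac12e^{-C\mathbb E_\theta N_T}\le\mathbb P_\theta(N_T\ge T/2)+\mathbb P_{\theta'}(N_T<T/2)=\mathcal O(T^{-1/2}).$$
Thus $\mathbb E_\theta N_T\ge c\ln T$ for large $T$.

(2) We use the Cantor structure of the filter, a phenomenon that goes back to Blackwell [3]. Choose $\lambda\le1/4$ with $\lambda^{-(1-2\alpha)}>8$. Write the predicted mean of $x_t$ as $\hat x_t=\frac12+\frac{u_t}4$. Then $u_0=0$ and $u_{t+1}=\psi_\pm(u_t)$ according as $x_t=1$ or $0$, where
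$$\psi_\pm(u)=\lambda\,\frac{u\pm1/2}{1\pm u/2}.$$
These maps send $[-\lambda,\lambda]$ into itself, with derivatives in $[\lambda/2,\lambda]$. Their images are separated by at least $\lambda/2$.

In the scale of $\hat x$, their $k$-fold compositions give $2^k$ intervals of level $k$. These have length at most $\lambda^{k+1}/2$ and mutual distance at least $(\lambda/2)^k/4$. For $t\ge k$, each contains $\hat x_t$ with probability at least $4^{-k}$. Let $\mathcal C\subset[7/16,9/16]$ be the limiting Cantor set.

Actions do not affect observations. Hence, up to an error bounded uniformly in $T$ and $\theta$, the regret equals
$$\sum_{t<T}\mathbb E_\theta\big[|\hat x_t-\theta|\,\mathbf 1\{\text{the worse bit is chosen at time }t\}\big].$$

Suppose that $\sup_T\mathcal R(T,\theta)/T^\alpha<\infty$ for every $\theta\in\mathcal C$. Each $\mathcal R(T,\cdot)$ is continuous. By Baire's theorem, the bound is uniform on a nonempty relatively open subset of $\mathcal C$. For every large $k$, this subset contains $\mathcal C\cap I$ for some interval $I$ of level $k$.

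The interval $I$ contains four intervals of level $k+2$. Choose $\theta_-,\theta_+\in\mathcal C$ in the outer two, let $J$ be one of the inner two, and put $T=\lfloor\lambda^{-2k}\rfloor$. By Pinsker's inequality [6], the laws of $(y_t)_{t<T}$ under $\theta_-$ and $\theta_+$ are within $1/4$ in total variation.

When $\hat x_t\in J$, the two parameters call for different actions. Given $(x_s)_{s<t}$, the two error probabilities then sum to at least $3/4$. Therefore
$$\mathcal R(T,\theta_-)+\mathcal R(T,\theta_+)\ge c\,(T-k-2)\,4^{-k}(\lambda/2)^k-C\ge c\,(8\lambda)^{-k}$$
for large $k$. By the choice of $\lambda$, this is not $\mathcal O(T^\alpha)$, which is a contradiction. ∎

## Appendix A Proof of Proposition 1.1

Let $\kappa\in(0,1)$ be a lower bound for $P_\theta$ on the ball. Every updated belief lies in $\mathcal D=\{b:b\ge\kappa\}$, and $bM_\sigma\mathbf 1\ge c$ on $\mathcal D$.

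Use the coordinate $\ln b\in\mathbb R^{\mathsf S}/\mathbb R\mathbf 1$, with the oscillation norm. Let $\hat b$ be the probability vector proportional to $b(s)Q_\theta(o|s,a)$. The Jacobian of the update is the stochastic matrix
$$J(s',s)=\frac{\hat b(s)P_\theta(s'|s,a,o)}{\sum_u\hat b(u)P_\theta(s'|u,a,o)}\ge\kappa\hat b(s).$$
So the update contracts by the factor $\gamma=1-\kappa$. This proves that the iterates defining $b_\theta(h)$ converge uniformly. It also proves (2), since the true filter follows the same recursion.

Repeated differentiation in $\theta$ gives linear recursions with the same contracting coefficient $J$ and, inductively, bounded forcing terms. The derivatives of each order of the iterates are thus uniformly bounded. By interpolation they converge uniformly, which gives smoothness and joint continuity. For periodic $h$, the belief is the fixed point of an analytic contraction, so it is analytic by the implicit function theorem. This proves (1).

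For (3), let $V\ge0$ be the optimal discounted value on the belief simplex, for a discount factor below one. It is convex and satisfies the discounted Bellman equation. For $b\in\mathcal D$ and any belief $b'$, we can write $b=\kappa b'+(1-\kappa)b''$ with $b''$ a belief. Hence $V\le\kappa\min V+(1-\kappa)\max V$ on $\mathcal D$, and the Bellman equation gives
$$\max V\le1+\kappa\min V+(1-\kappa)\max V.$$
So $V$ has oscillation at most $1/\kappa$. By convexity it is Lipschitz on $\mathcal D$, uniformly in the discount factor.

Let the discount factor tend to one. By the Arzelà–Ascoli theorem, a subsequence of $V-\min V$ converges uniformly on $\mathcal D$ to a solution of the average-reward Bellman equation, with a gain $\rho(\theta)\in[0,1]$. Composing this solution with $b_\theta$ gives $w_\theta$. ∎
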